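# Critical discount for long-term environmental impact assessment of long-memory decay processes with local regrowth

Claude

*Autonomous unpublished manuscript*

***Abstract***

Suppose that a population occupies independent sites whose decay rates have a distribution function $\sim au^{\alpha}$ near zero, with $0<\alpha\le 1$. Its cumulative impact under a discount of order $t^{-\beta}$ is finite exactly when $\alpha+\beta>1$, and this remains true under weak uncertainties penalized by the relative entropy. We study this criterion when the sites form the lattice $\mathbb Z^d$ and vacant sites are recolonized from each occupied neighbor at rate $R$. As $R\to0$, the upper and lower decay exponents are both $\alpha-(K+o(1))R^{\alpha}$, where $K$ is given by a weighted count of lattice animals. For every $R>0$ and $\beta<1$, the worst-case index per site is infinite under every sitewise penalty that is finite for all positive multipliers of the decay rates. If the infimum of the permitted multipliers is a fixed $\phi_*>0$, the critical discount exponent is $1-\alpha+(K+o(1))(R/\phi_*)^{\alpha}$ as $R\to0$, whatever the size of the penalty. Finally, under the entropy penalty with $\beta<1$, no stationary equilibrium control exists if the habitat contains an isolated patch of more than $1/(1-\beta)$ sites with sufficiently small and comparable decay rates.

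***Keywords***

Long-memory decay; Environmental index; Nonexponential discount; Contact process in a random environment; Lattice animals

# 1. Introduction

## 1.1 Background and motivation

Nuisance benthic algae are scoured from a riverbed much more slowly than an exponential law predicts. Yoshioka and Hamagami (2025)[1] explained this by spatial heterogeneity. Each small site loses its cover at its own rate, and if the distribution $p$ of the rates satisfies

$$p((0,u])\sim au^{\alpha}\quad(u\to0),\qquad a>0,\quad 0<\alpha\le1,\tag{1}$$

then the mean cover decays as $t^{-\alpha}$ and is not integrable in time.

Yoshioka and Hamagami (2026)[2] proposed an environmental index for such processes, with the aim of understanding how persistence, discounting, and ambiguity act together. Their representative discount is

$$\Delta_t=(1+bt)^{-\beta},\qquad b,\beta>0.\tag{2}$$

As in robust control (Hansen and Sargent, 2001; Jaimungal et al., 2024)[3,4], the decay rates may be distorted at a cost proportional to the relative entropy. For pure decay and a sufficiently heavy penalty, their index is finite under the same condition as in the absence of uncertainties:

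$$\alpha+\beta>1.\tag{3}$$

This condition admits nonintegrable discounts, for which finiteness of the index reflects the decay of the population and is not enforced by the discount alone. Their analysis uses the independence of the sites. They left nonlinear dynamics and general divergences open, and they conjectured that the relation between their finite- and infinite-dimensional extended Hamilton–Jacobi–Bellman (HJB) systems persists for more complex dynamics.

The most basic nonlinearity is that algae regrow from algae nearby. The site model then becomes a contact process in a random environment. Extinction and survival of this process were studied by Klein (1994)[5] and Newman and Volchan (1996)[6]. Rare-region arguments in physics predict a power-law decay with a parameter-dependent exponent (Noest, 1988; Vojta, 2006)[7,8]. An impact assessment needs the value of this exponent and its response to model uncertainties. To our knowledge, neither has been determined rigorously.

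## 1.2 Aim and contribution

The aim of this study is to find what replaces (3) under nearest-neighbor regrowth at rate $R$ on $\mathbb Z^d$, with independent rates satisfying (1). We obtain three results.

First, regrowth lengthens the memory. The upper and lower decay exponents equal $\alpha-(K+o(1))R^\alpha$ as $R\to0$, and we identify $K$ in every dimension (**Proposition 1**).

Second, penalization alone cannot keep the worst case finite (**Proposition 2**). Let $\phi_*$ be the infimum of the multipliers of a decay rate that have a finite penalty. The critical discount exponent is

$$\beta_c=\begin{cases}1 & \text{if }\phi_*=0,\text{ for every }R>0,\\[2pt] \underbrace{1-\alpha}_{\text{Decay}}+\underbrace{(K+o(1))(R/\phi_*)^{\alpha}}_{\text{Regrowth and uncertainty}} & \text{if }\phi_*>0\text{ is fixed and }R\to0.\end{cases}\tag{4}$$

The weight of the penalty does not appear in (4). For a heavy entropy penalty, $\beta_c$ jumps from $1-\alpha$ to $1$ as soon as $R>0$. A hard lower bound on the distortion removes this jump.

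Third, the equilibrium formulation of [2] does not repair the failure in general. For the entropy penalty and $\beta<1$, one isolated patch with enough sufficiently slow sites rules out all stationary equilibria (**Proposition 3**). This contrasts with existence results for finite chains with integrable discounts and compact control sets (Huang and Zhou, 2021)[9].

The proofs adapt several earlier ideas. Our domination by a chain on trees is related to the reversible growth model of Puha (1999)[10] and the recursion of Bhamidi et al. (2021)[11], and its product form is an insensitivity argument (Kelly, 1979)[12]. Our test function for lifetimes is in the spirit of Holley and Liggett (1978)[13]. We also use the concatenation of Klarner (1967)[14] and a standard summation over polymers (Kotecký and Preiss, 1986)[15]. The new points are that the upper and lower bounds produce the same constant, and that the lower bound is attained by a distortion that is almost never switched on.

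## 1.3 Structure of this paper

**Section 2** describes the population model and its memory exponent. **Section 3** treats the environmental index and the extended HJB system. **Section 4** evaluates the formulae for benthic algae, and **Section 5** summarizes the results and their limits. The propositions are proved in the **Appendix**.

# 2. Long-memory process

## 2.1 Model with local regrowth

### 2.1.1 Model without uncertainties

Fix $d\ge1$. The decay rates $r_x>0$ ($x\in\mathbb Z^d$) are independent with a common law $p$, and **(1) is assumed throughout**. A habitat is a set $\Lambda\subset\mathbb Z^d$, and $\xi_t\subset\Lambda$ is the set of occupied sites. Let $\deg(y,\xi)$ be the number of neighbors of $y$ in $\xi$. The transitions are

$$\underbrace{\xi\to\xi-x\ \text{ at rate } r_x\quad(x\in\xi)}_{\text{Decay}},\qquad \underbrace{\xi\to\xi+y\ \text{ at rate } R\deg(y,\xi)\quad(y\in\Lambda\setminus\xi)}_{\text{Regrowth}}.\tag{5}$$

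For $R=0$, this is the pure decay model of [2]. In contrast to the spontaneous growth in [2], regrowth leaves the empty state absorbing.

We use the graphical construction (Part I of Liggett, 1999)[16]. Each site $x$ carries Poisson decay marks of rate $r_x$, and each ordered pair of neighbors carries Poisson arrows of rate $R$. We write $P,E$ for probability and expectation given the rates, and $\mathbb P,\mathbb E$ when the rates are also averaged. The mean cover is

$$X_t=\mathbb P(0\in\xi_t),\qquad \xi_0=\Lambda=\mathbb Z^d.\tag{6}$$

### 2.1.2 Model uncertainties

A control $\phi$ replaces $r_x$ with $\phi_t(x)r_x$. Precisely, site $x$ carries a Poisson process on $(0,\infty)^2$ with intensity $r_x\,\mathrm dt\,\mathrm dz$, and a point $(t,z)$ acts as a decay mark if $z\le\phi_t(x)$. Controls are positive, bounded, and predictable with respect to the Poisson processes of the habitat. They may depend on the rates. The benchmark is $\phi\equiv1$.

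## 2.2 Memory exponent

For a finite connected set $D\subset\mathbb Z^d$ and any $o\in D$, set

$$H_D(t)=\sum_{\text{edges }\{x,y\}\subset D}|t_x-t_y|,\qquad w(D)=\int_{\mathbb R^{D\setminus\{o\}}}e^{-H_D(t)}\,\mathrm dt\quad(t_o=0).\tag{7}$$

The value does not depend on $o$, and $w=1$ for a single site. The inequality $H_D\le2d\sum_x|t_x|$ and comparison with a spanning tree give

$$d^{-(|D|-1)}\le w(D)\le2^{|D|-1}.\tag{8}$$

Let $\mathcal A_k$ be the collection of connected $k$-point sets (lattice animals) whose lexicographically smallest point is $0$. Define

$$W_k(s)=\sum_{D\in\mathcal A_k}w(D)^{-s},\qquad \kappa=\lim_{k\to\infty}W_k(\alpha)^{1/k},\qquad K=a\alpha\kappa.\tag{9}$$

To see that the limit exists, *concatenate* two animals by placing the smallest point of the second at $x+e_1$, where $x$ is the largest point of the first. Exactly one edge joins them, so the union has weight $2w(D)w(D')$. For given sizes, the union determines both pieces. Thus $2^{-\alpha}W_k(\alpha)$ is supermultiplicative, the limit exists, and

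$$W_k(\alpha)\le2\kappa^k,\qquad 2^{-\alpha}\lambda_d\le\kappa\le d^{\alpha}\lambda_d,\tag{10}$$

where $\lambda_d=\lim_k|\mathcal A_k|^{1/k}<\infty$. For $d=1$, we have $\kappa=2^{-\alpha}$.

***Proposition 1***

*(a) For every $R>0$, there is $s<\alpha$ such that $X_t\ge t^{-s}$ for all large $t$.*

*(b) Fix $0<K_-<K<K_+$. There is $R_0>0$ such that, for each $R\in(0,R_0)$ and all sufficiently large $t$,*

$$t^{-\alpha+K_-R^{\alpha}}\le X_t\le t^{-\alpha+K_+R^{\alpha}}.\tag{11}$$

***Remark 1*** The weight (7) has a simple interpretation. A cluster of slow sites dies out if each site $x$ decays once, at a time $t_x$, and no neighbor recolonizes it. The latter event has probability $e^{-RH_D(t)}$. For two sites, this gives the effective rate $2r_xr_y/R$ used in strong-disorder renormalization (Hooyberghs et al., 2003)[17].

# 3. Environmental index

## 3.1 Control-theoretic formulation

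A penalty is a Borel function $h:(0,\infty)\to[0,\infty]$ with $h(1)=0$. We set

$$\phi_*=\inf\{u>0:h(u)<\infty\}\in[0,1].\tag{12}$$

The penalty in the application of [2], with uncertainty aversion $c>0$, is

$$h(u)=\frac{u\ln u-u+1}{c}.\tag{13}$$

For a finite habitat and an initial state $\xi$, the objective is

$$\theta_\Lambda(\xi;\phi)=\underbrace{E\int_0^\infty\Delta_t|\xi_t|\,\mathrm dt}_{\text{Disutility}}-\underbrace{E\int_0^\infty\Delta_t\sum_{x\in\xi_t}h(\phi_t(x))\,\mathrm dt}_{\text{Penalty}},\tag{14}$$

with $\Delta$ as in (2). A control is admissible if the penalty term is finite. The worst-case index and its value per site are

$$\mathcal V(\Lambda)=\sup_{\phi}\theta_\Lambda(\Lambda;\phi),\qquad V=\limsup_{\ell\to\infty}\frac{\mathbb E\,\mathcal V(\Lambda_\ell)}{|\Lambda_\ell|},\qquad\Lambda_\ell=\{1,\dots,\ell\}^d.\tag{15}$$

The supremum is an actual one, so it also bounds the value of any equilibrium control. We only compare $\mathcal V$ with measurable functions of the rates, so either the inner or the outer expectation may be used in (15). All results also hold with the lower limit.

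***Remark 2*** Let $R=0$ and take (13) with $c<1$. The tangent to $h$ at $1-c$ gives $1-h(u)\le\min\{1,Bu\}$, where $B=-\ln(1-c)/c$. A site decays at most once, so $E\int_0^\infty r_x\phi_t(x)\mathbf 1_{\{x\in\xi_t\}}\mathrm dt\le1$. Splitting time at $1/r_x$ shows that site $x$ contributes at most $(1+B)\int_0^{1/r_x}\Delta_t\mathrm dt$. Under the benchmark, it contributes at least $e^{-1}\int_0^{1/r_x}\Delta_t\mathrm dt$. Hence, without regrowth, $V<\infty$ if and only if (3) holds.

## 3.2 Critical discount

The following proposition is our main result.

***Proposition 2***

*(a) Let $\phi_*=0$ and $R>0$. Then $V=\infty$ for $\beta<1$ and $V<\infty$ for $\beta>1$. If also $\liminf_{u\to0}h(u)<\infty$, as for (13) with any $c>0$, then for every $\beta\le1$, almost surely $\mathcal V(\Lambda_\ell)=\infty$ for all large $\ell$.*

*(b) Let $\phi_*>0$ and fix $0<K_-<K<K_+$. There is $R_0>0$, depending only on $d,p,\phi_*,K_\pm$, such that for $R\in(0,R_0)$,*

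$$\begin{aligned}V&=\infty&&\text{if }\ \beta\le1-\alpha+K_-(R/\phi_*)^{\alpha},\\ V&<\infty&&\text{if }\ \beta\ge1-\alpha+K_+(R/\phi_*)^{\alpha}.\end{aligned}\tag{16}$$

***Remark 3*** The size of $h$ drops out for the following reason. A large cluster of slow sites is nearly full almost all the time. Our control acts only after a fixed fraction of the cluster has become vacant. It is then active for an exponentially small fraction of the time, yet it extends the lifetime by an exponentially large factor. On each cluster, both terms in (14) are finite for this control.

## 3.3 Extended HJB system

We now take the penalty (13) and the equilibrium notion used in [2] and in Björk et al. (2021)[18].

***Definition 1***

*Let $\Lambda$ be finite. A stationary feedback $\hat\phi(\xi,x)>0$ is an equilibrium control if, for every $\xi\subset\Lambda$ and every positive feedback $\phi$, the control $\phi_\varepsilon$ that follows $\phi$ before time $\varepsilon$ and $\hat\phi$ afterward satisfies*

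$$\liminf_{\varepsilon\to+0}\frac{\theta_\Lambda(\xi;\hat\phi)-\theta_\Lambda(\xi;\phi_\varepsilon)}{\varepsilon}\ge0.\tag{17}$$

Let $\mathcal L^\phi$ be the generator under a feedback $\phi$, and put $g^\phi(\xi)=\sum_{x\in\xi}(1-h(\phi(\xi,x)))$. With $P_t=\exp(t\mathcal L^{\hat\phi})$, define

$$\Phi=\int_0^\infty\Delta_t\,P_tg^{\hat\phi}\,\mathrm dt,\qquad\Psi=\int_0^\infty\Delta'_t\,P_tg^{\hat\phi}\,\mathrm dt.\tag{18}$$

Both are finite because the chain is finite and is absorbed at $\emptyset$. The limit in (17) equals $(g^{\hat\phi}+\mathcal L^{\hat\phi}\Phi)(\xi)-(g^{\phi}+\mathcal L^{\phi}\Phi)(\xi)$. Integration by parts gives $g^{\hat\phi}+\mathcal L^{\hat\phi}\Phi+\Psi=0$. Maximizing over $\phi$, we find that an equilibrium solves the extended HJB system

$$\hat\phi(\xi,x)=\exp\{-cr_x(\Phi(\xi)-\Phi(\xi-x))\},\tag{19}$$

$$|\xi|+R\sum_{y\in\Lambda\setminus\xi}\deg(y,\xi)\big(\Phi(\xi+y)-\Phi(\xi)\big)+\frac1c\sum_{x\in\xi}\big(\hat\phi(\xi,x)-1\big)+\Psi(\xi)=0.\tag{20}$$

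***Proposition 3***

*Assume (13) with $c>0$, and let $R>0$ and $\beta<1$. Let $S$ be a finite connected set with $|S|>1/(1-\beta)$. There is $\epsilon_0>0$ such that no equilibrium control exists whenever $S$ is a connected component of the finite habitat and $r_x\in[\epsilon,2\epsilon]$ on $S$ for some $\epsilon<\epsilon_0$.*

*Consequently, there is $q>0$ such that a habitat made of $n$ disjoint, mutually nonadjacent translates of $S$ has an equilibrium control with probability at most $(1-q)^n$.*

***Remark 4*** On these patchy habitats, the expected benchmark impact is finite under (3). Indeed, **Lemma 3** with one-site cells bounds the mean lifetime of a patch by a polynomial of degree at most one in each $1/r_x$. The lifetime therefore has finite averaged moments of all orders below $\alpha$.

# 4. Application

## 4.1 Parameter setting

The flume experiment in [2] gave a gamma distribution $p$ with shape $\alpha=0.295$ and scale $\beta_r=34.4$ (1/day). For this distribution,

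$$KR^\alpha=\frac{\kappa}{\Gamma(\alpha)}\left(\frac R{\beta_r}\right)^{\alpha}.\tag{21}$$

We borrow the magnitude $R=0.01$ (1/day) from that study. For a planar bed, we use (10) with $4<\lambda_2<4.65$ (Klarner and Rivest, 1973; Barequet et al., 2016)[19,20].

## 4.2 Results and discussion

Although $R/\beta_r$ is only about $3\times10^{-4}$, the correction (21) is about $0.024$ for $d=1$ and lies between $0.096$ and $0.17$ for $d=2$. These are leading-order values, and we have not shown that this $R$ is below $R_0$. They suggest that regrowth too slow to be seen in a six-hour experiment can substantially change the admissible discounts.

The other conclusions do not require a small $R$. Take $\beta=0.8$, which satisfies (3). By **Proposition 2(a)**, the entropy-penalized worst-case index is infinite for every $c>0$. By **Proposition 3**, on a bed of separate identical stones with at least six sites each, the probability that an equilibrium control exists decreases exponentially with the number of stones.

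# 5. Conclusion

We determined the leading effect of weak local regrowth on the memory exponent and on the critical discount. With any regrowth and $\beta<1$, the worst-case index is infinite unless the permitted distortions are bounded away from zero. With such a bound and weak regrowth, the bound alone determines the leading effect of uncertainty on the critical discount.

We did not prove that $-\ln X_t/\ln t$ converges for fixed $R$, only that its upper and lower limits share one expansion. The size of the penalty may affect higher-order terms in (4). Our nonexistence result concerns stationary equilibria on habitats with an isolated slow patch, and the question remains open for a typical large connected habitat.

# Appendix

## A1. Auxiliary results

Put $\rho_x=r_x/R$, and let $\rho$ denote a generic copy. Given $\bar\rho\in(0,1]$, a site is *slow* if $\rho_x\le\bar\rho$. A *slow cluster* is a connected component of the slow sites of $\mathbb Z^d$. Set

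$$\bar p=\mathbb P(\rho\le\bar\rho),\qquad m(s)=\mathbb E[\rho^{-s};\rho\le\bar\rho].$$

Fix $\bar\rho$ and $K'>0$, and let $s=\alpha-K'R^\alpha$. As $R\to0$, (1) and integration by parts give

$$\bar p\to0,\qquad m(s)=(1+o(1))\frac{a\alpha}{\alpha-s}R^{\alpha}\bar\rho^{\,\alpha-s}\to\frac{a\alpha}{K'}.\tag{22}$$

For a finite set $S$, let $\tau_S$ be the extinction time in the habitat $S$, started from full occupation.

***Lemma 1***

*With sums over $S\in\bigcup_k\mathcal A_k$, and with $\tau_S$ taken under the benchmark,*

$$X_t\ge\sum_S\mathbb E[P(\tau_S>t);\,S\text{ is a slow cluster}],\qquad V\ge\sum_S\mathbb E[\mathcal V(S);\,S\text{ is a slow cluster}].\tag{23}$$

***Proof of Lemma 1***

The population on $\mathbb Z^d$ contains the population of each slow cluster run in isolation. Summing over the translates of $S$ that contain $0$ gives the expected number of occupied sites of $S$, which is at least $P(\tau_S>t)$. This proves the first inequality.

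Next, let $S_1,\dots,S_j\subset\Lambda$ be disjoint, each with an admissible control. Let $\zeta_t$ be the union of the isolated controlled populations. On $\Lambda$, apply the given controls at the sites of $\zeta_{t-}$ and the value $1$ elsewhere. Then $\zeta_t\subset\xi_t$, and the total penalty is unchanged. Hence

$$\mathcal V(\Lambda)\ge\sum_i\mathcal V(S_i).\tag{24}$$

Apply (24) to the slow clusters contained in $\Lambda_\ell$, take expectations, and use Fatou's lemma. □

***Lemma 2***

*Fix $\varepsilon\in(0,1)$ and $k\ge1$, and put $M=28/\varepsilon$. The following holds if $\bar\rho$ is small enough, depending only on $d,\varepsilon,k$.*

*Let $S$ be the concatenation of $D_1,\dots,D_n\in\mathcal A_k$, and suppose that its $N=nk$ sites are slow. Let $\omega\in(0,1]$ and $J=\lceil\varepsilon N\rceil$. Use $\phi\equiv\omega$ while at least $J$ sites are vacant ("alarm"), and $\phi\equiv1$ otherwise. Put*

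$$\gamma=e^{\varepsilon N}M^n\omega^{N-J}\prod_{i=1}^nw(D_i)\prod_{x\in S}\rho_x.\tag{25}$$

*Then $P(\tau_S\le t)\le R\gamma t$ for all $t$. If $N2^{-N}h(\omega)\le1/2$, then*

$$\mathcal V(S)\ge\frac14\int_0^{1/(2R\gamma)}\Delta_t\,\mathrm dt.\tag{26}$$

***Proof of Lemma 2***

We identify each piece $D_i$ with its translate in $S$. For $G\subset S$, let $|\partial G|$ be the number of edges between $G$ and $S\setminus G$.

**Step 1: Weights of vacant sets**

For a piece $D$ and a nonempty $G\subset D$, let $u_D(G)$ be the integral of $e^{-H_D}$ over $(0,\infty)^{D\setminus G}$, with $t=0$ on $G$. In particular, $u_D(D)=1$. Decomposing the integrals according to the location of the smallest coordinate and subtracting that coordinate gives

$$\sum_{x\in D\setminus G}u_D(G+x)=|\partial_DG|\,u_D(G),\qquad\sum_{x\in D}u_D(\{x\})=w(D),\tag{27}$$

where $|\partial_DG|$ counts the edges between $G$ and $D\setminus G$. Set $u_D(\emptyset)=Mw(D)$. For nonempty $G\subset S$, define

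$$u(G)=\prod_{i=1}^nu_{D_i}(G\cap D_i)\prod_I(1+|I|)^{-2},$$

where $I$ ranges over the maximal runs of consecutive pieces that do not meet $G$.

Consider $\sum_{x\in S\setminus G}u(G+x)/u(G)$. By (27), the pieces meeting $G$ contribute at most $|\partial G|$. A run of length $l$ contributes

$$\frac1M\sum_{j=1}^{l}\left(\frac1j+\frac1{l+1-j}\right)^2\le\frac7M.$$

Each run is next to a piece that meets $G$. Either that piece contains an edge counted in $|\partial G|$, or the edge joining it to the run is counted. Hence there are at most $2|\partial G|$ runs, and

$$\sum_{x\in S\setminus G}u(G+x)\le e^{\varepsilon/2}|\partial G|\,u(G).\tag{28}$$

Adding a site adjacent to $G$ changes one factor $u_{D_i}$ and at most shortens one run from an end. Also, $\prod_I(1+|I|)^{-2}\ge4^{-n}$. Thus there is $C=C(d,\varepsilon,k)$ such that

$$u(G)\le Cu(G+y)\ \ (y\text{ adjacent to }G),\qquad u(G)\ge C^{-N}.\tag{29}$$

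Finally, (27) and $\sum_ii^{-2}\le M$ give $\sum_{x\in S}u(\{x\})\le M^n\prod_iw(D_i)$.

**Step 2: Test function**

Set

$$f(G)=e^{\varepsilon(N-|G|)}\,\omega^{N-\max\{|G|,J\}}\,u(G)\prod_{x\in S\setminus G}\rho_x,\qquad F(\xi)=\sum_{G\in\mathcal G(\xi)}f(G),$$

where $\mathcal G(\xi)$ consists of all nonempty unions of connected components of $S\setminus\xi$. Then $F\ge0$, $F(S)=0$, and $F(\emptyset)=1$. Put $\omega_G=\omega$ if $|G|\ge J$ and $\omega_G=1$ otherwise. For $x\notin G$,

$$\omega_G\,\rho_xf(G+x)=e^{-\varepsilon}f(G)\frac{u(G+x)}{u(G)}.\tag{30}$$

Let $\mathcal L$ be the controlled generator divided by $R$, and write $Z(\xi)=\sum_{G\in\mathcal G(\xi)}|\partial G|f(G)$.

*Decay.* A decay at $x$ can only create terms $f(\{x\})$ and $f(G+x)$ with $G\in\mathcal G(\xi)$. For such $G$, the control in force is at most $\omega_G$. Moreover, $\sum_x\rho_xf(\{x\})\le\gamma$ by Step 1. By (28) and (30), decays contribute at most $\gamma+e^{-\varepsilon/2}Z(\xi)$ to $\mathcal LF(\xi)$.

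*Regrowth.* A term $f(G)$ is destroyed by regrowth at rate $\sum_{y\in G}\deg(y,\xi)=|\partial G|$. This contributes $-Z(\xi)$.

Suppose that regrowth at $y$ creates a term $f(G')$. Then $y$ is adjacent to $G'$. Let $B$ be the component of $y$ in $S\setminus\xi$, and put $G=G'\cup B\in\mathcal G(\xi)$. The set $G'\cap B$ is a union of components of $B-y$, so at most $4^d$ sets $G'$ correspond to each pair $(G,y)$. The set $G$ is reached from $G'$ by adding adjacent sites one at a time. By (29) and (30), $f(G')\le eC\bar\rho f(G)$ provided that $eC\bar\rho\le1$. Created terms therefore contribute at most $4^deC\bar\rho\,Z(\xi)$.

For small $\bar\rho$, we conclude that $\mathcal LF\le\gamma-\varepsilon Z/4$.

**Step 3: Lifetime and penalty**

If $\xi\ne\emptyset$ is an alarm state, the term $G=S\setminus\xi$ and the bounds (8) and (29) give

$$Z(\xi)\ge f(G)\ge\gamma\,(2eCM)^{-N}\bar\rho^{\,-\varepsilon N}.$$

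After decreasing $\bar\rho$ independently of $n$, we have $\mathcal LF\le\gamma(1-2^N\mathbf 1_{\text{alarm}})$ on nonempty states. Dynkin's formula yields

$$0\le P(\tau_S\le t)\le R\gamma\left(E[t\wedge\tau_S]-2^NE\int_0^{t\wedge\tau_S}\mathbf 1_{\text{alarm}}\,\mathrm dv\right).\tag{31}$$

This proves the lifetime bound. It also shows that the expected alarm time before $t\wedge\tau_S$ is at most $2^{-N}E[t\wedge\tau_S]$.

If $N2^{-N}h(\omega)\le1/2$, the undiscounted objective over $[0,t]$ is thus at least $E[t\wedge\tau_S]/2$. Integrating against $-\Delta'_t\,\mathrm dt$ gives $\mathcal V(S)\ge\frac12\int_0^\infty\Delta_tP(\tau_S>t)\,\mathrm dt$, and (26) follows. □

The next two lemmas concern the benchmark. Time is measured in units of $1/R$, so that arrows have rate $1$ and marks have rates $\rho_x$.

***Lemma 3***

*Partition a habitat containing $0$ into finite cells. For a cell $U$, let $\sigma_U$ be the mean time until $U$ first becomes empty, starting from full occupation and with all sites outside $U$ held occupied. Form the multigraph whose vertices are the cells and whose edges are the lattice edges between different cells. The extinction time $\tau$ from $\xi_0=\{0\}$ satisfies*

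$$E\tau\le\sum_T\prod_{U\in T}\sigma_U,\tag{32}$$

*where $T$ ranges over the finite subtrees containing the cell $U_0$ of $0$.*

***Proof of Lemma 3***

By monotone convergence, we may assume that there are finitely many cells. We construct a chain whose state is a tree $T$ rooted at $U_0$, together with nonempty sets $\zeta^U\subset U$ for $U\in T$. It starts from $T=\{U_0\}$ and $\zeta^{U_0}=U_0$. It uses the same marks and arrows as the population, with the following rules.

- Each $\zeta^U$ evolves as if all sites outside $U$ were occupied.
- An arrow from any site of a cell of $T$ into a cell $U\notin T$ attaches $U$ along that edge, with $\zeta^U=U$.
- When $\zeta^U$ would become empty, $U$ is deleted if it has no children. Otherwise, $\zeta^U$ is reset to $U$.

These rules preserve $\xi_t\subset\bigcup_{U\in T}\zeta^U$. Hence $\tau$ is at most the time $\hat\tau$ at which $T$ becomes empty. Add a transition of rate $1$ from the empty tree to the initial state, regarded as the attachment of $U_0$.

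Let $Q_U$ be the generator in the definition of $\sigma_U$, and let $g_U(\zeta)$ be the mean time spent in $\zeta$ before emptying. With sums over nonempty states,

$$\sum_{\zeta'}g_U(\zeta')Q_U(\zeta',\zeta)=-\mathbf 1_{\{\zeta=U\}}\quad(\zeta\ne\emptyset),\qquad\sum_{\zeta'}g_U(\zeta')Q_U(\zeta',\emptyset)=1.\tag{33}$$

We claim that $\pi(T,\zeta)=\prod_{U\in T}g_U(\zeta^U)$, with $\pi(\emptyset)=1$, is invariant. By the second identity in (33), the flow out of a state through each attachment equals the flow into it through deletion of the same leaf.

By the first identity, the moves inside a cell $U\in T$, including emptying, leave a deficit $\mathbf 1_{\{\zeta^U=U\}}\prod_{U'\ne U}g_{U'}(\zeta^{U'})$. If $U$ has no children, this is exactly the inflow through attachment of $U$. Otherwise, it is exactly the inflow through resets of $U$. This proves the claim.

The empty tree is accessible from every state, so $\pi$ is proportional to the unique invariant probability. The latter gives mass $1/(1+E\hat\tau)$ to the empty tree. Since $\sum_\zeta g_U(\zeta)=\sigma_U$, the right-hand side of (32) equals $E\hat\tau$. □

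***Lemma 4***

*Let $L\ge1$, and let $D$ be finite and connected with $\rho_x\le L^{-2}$ on $D$. Then*

$$P(\tau_D\le L)\ge Le^{-11d|D|/L}\,w(D)\prod_{x\in D}\rho_x.\tag{34}$$

***Proof of Lemma 4***

Let $t_x$ be the first mark at $x$. Suppose that all $t_x\le L$ and that, for neighbors with $t_x<t_y$, no arrow goes from $y$ to $x$ during $(t_x,t_y)$. Then no site is recolonized, and $\tau_D\le L$. Therefore

$$P(\tau_D\le L)\ge e^{-|D|/L}\prod_{x\in D}\rho_x\int_{[0,L]^D}e^{-H_D(t)}\,\mathrm dt.\tag{35}$$

We compare this integral with $w(D)$ by folding the line onto $[0,L]$. Put $\Pi(t)=\operatorname{dist}(t,2L\mathbb Z)$ and $\psi(t)=5e^{-2\operatorname{dist}(t,L\mathbb Z)}$, so that $\psi\circ\Pi=\psi$.

For $t,v\in(0,L)$, let $\mu$ be the smaller of their distances from $\{0,L\}$. The preimages of $v$ other than $v$ form four sequences of spacing $2L$, which move away from $[0,L]$ and start at $-v$, $2L-v$, and $v\pm2L$. Each starting point is at distance at least $|t-v|+2\mu$ from $t$. Since $4/(1-e^{-2})<5$, the symmetries of $\Pi$ give, for all real $t$,

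$$\sum_{t':\,\Pi(t')=v}e^{-|t-t'|}\le e^{-|\Pi(t)-v|+\psi(t)+\psi(v)}.\tag{36}$$

Take a spanning tree of $D$ with root $o$. On the other edges, use that $\Pi$ is 1-Lipschitz. On the tree, sum over preimages by (36), starting from the leaves. This gives

$$\int_{[0,L]^D}e^{-H_D(t)}\,\mathrm dt\ge\int_{\{t\in\mathbb R^D:\ t_o\in[0,L]\}}e^{-H_D(t)-2d\sum_x\psi(t_x)}\,\mathrm dt\ge Le^{-10d|D|/L}w(D).$$

The last step is Jensen's inequality for a common shift of all coordinates, since $\psi$ has period $L$ and mean at most $5/L$. Combining this with (35) proves (34). □

## A2. Proofs

***Proof of Proposition 1***

**Step 1: A criterion for the lower bound**

Take $\varepsilon,k,M,\bar\rho$ as in **Lemma 2**, with $2e^2M\bar\rho\le1$. Define

$$A(s,\omega)=M^{-s}W_k(s)\left\{(1-\bar p)^{2d}e^{-\varepsilon s}\omega^{-(1-\varepsilon)s}m(s)\right\}^k.\tag{37}$$

We show that if $s>0$ and $A(s,1)>1$, then $\liminf_{t\to\infty}t^sX_t>0$.

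For $D\in\mathcal A_k$, put $z_D=-\ln\big(e^{\varepsilon k}Mw(D)\prod_{x\in D}\rho_x\big)$. Define the finite measure

$$\nu(\cdot)=(1-\bar p)^{2dk}\sum_{D\in\mathcal A_k}\mathbb P(\text{all sites of }D\text{ are slow},\ z_D\in\cdot).$$

It is supported in $[1,\infty)$, and $\int e^{sz}\nu(\mathrm dz)=A(s,1)$.

A connected set of $N$ slow sites is a slow cluster if its at most $2dN$ outer neighbors are not slow. Distinct sequences of pieces have distinct concatenations. Hence **Lemmas 1 and 2**, with $\omega=1$, give

$$X_t\ge\frac12\sum_{n\ge1}\nu^{*n}\big([\ln(2Rt),\infty)\big).$$

Choose $B<\infty$ and a probability measure on $[1,B]$ that is dominated by $e^{sz}\nu(\mathrm dz)$. A random walk from $0$ with this step law visits every interval $[z,z+B]$ with $z>0$. Thus $\sum_n\nu^{*n}([z,\infty))\ge e^{-s(z+B)}$, which proves the criterion.

**Step 2: Lower bounds**

For (a), take $k=1$, $\varepsilon=1/2$, and $\bar\rho$ so small that $\bar p<1$. By (1), $m(s)\to\infty$ as $s\uparrow\alpha$. Step 1 therefore applies for some $s<\alpha$, and a slight increase of $s$ absorbs the constant.

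Next, fix $\omega\in(0,1]$ and $0<K'<K\omega^{-\alpha}$. Choose $\varepsilon$ so that $e^{-\varepsilon\alpha}\omega^{-(1-\varepsilon)\alpha}K/K'>1$. By (22),

$$\lim_{R\to0}A(\alpha-K'R^\alpha,\omega)=M^{-\alpha}W_k(\alpha)\left\{e^{-\varepsilon\alpha}\omega^{-(1-\varepsilon)\alpha}\frac{a\alpha}{K'}\right\}^k.$$

Because $M$ does not depend on $k$, (9) shows that this exceeds $1$ for large $k$. Fixing such a $k$ and then $\bar\rho$, we obtain

$$A(\alpha-K'R^\alpha,\omega)>1\quad\text{for all small }R.\tag{38}$$

Taking $\omega=1$ and $K'\in(K_-,K)$ proves the lower bound in (11).

**Step 3: Cells for the upper bound**

Fix $K'>K$ and put $s=\alpha-K'R^\alpha$. Time is again in units of $1/R$. We prove that the extinction time from $\{0\}$ on $\mathbb Z^d$ satisfies

$$\mathbb E\tau^s<\infty\quad\text{for all small }R.\tag{39}$$

Choose $\varepsilon>0$ with $e^{3\varepsilon}K<K'$. Then choose $L\ge\max\{1,11d/\varepsilon\}$ such that

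$$2L^{-\alpha/2}\sum_{k\ge1}ke^{-\varepsilon k}\le\frac{7^{-d}\varepsilon}2,\tag{40}$$

and set $\bar\rho=L^{-2}$.

The *large cells* are the connected components of the set formed by the slow sites and their neighbors. Every other site is a one-site cell. An infinite large cell would contain an infinite self-avoiding sequence of slow sites with steps of length at most $3$. All cells are therefore almost surely finite once $7^d\bar p<1$.

For a site $y$ that is not slow, run its one-site process from the occupied state with all neighbors held occupied. Let $\mathcal E_y$ be the event that $y$ is vacant at time $L$ and that no arrow leaves $y$ at an occupied time in $[0,L]$. Write $q(\rho_y)=P(\mathcal E_y)$.

Requiring at least one mark and no incident arrows shows that $q\ge e^{-4dL}(1-e^{-\bar\rho L})$. The one-site process is occupied at time $t$ with probability at most $e^{-\rho_yt}+2d/\rho_y$, so $q(\rho)\to1$ as $\rho\to\infty$.

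Let $U$ be a large cell. Suppose that $\mathcal E_y$ holds for all its sites that are not slow, and that $\tau_D\le L$ for all its slow clusters $D$. The clusters then evolve as in isolation, and $U$ is empty at time $L$ even if the exterior is held occupied.

These events are preserved by adding marks and deleting arrows. Such events are positively correlated by the Harris inequality (Theorem 20.4 in Last and Penrose, 2017)[21]. Repeating the attempt on successive intervals of length $L$ and using **Lemma 4**, we obtain

$$\sigma_U\le L\prod_{D\subset U}\frac{e^{\varepsilon|D|}}{L\,w(D)\prod_{x\in D}\rho_x}\ \prod_{y\in U\text{ not slow}}\frac1{q(\rho_y)}.\tag{41}$$

A one-site cell has $\sigma_{\{y\}}=1/\rho_y$.

**Step 4: Fractional moment**

Two large cells are never adjacent. A tree in (32) with $j$ one-site cells thus has at most $1+2dj$ large cells, and at most $2^{2dj}$ trees share its vertex set. This vertex set is determined by the family $\mathcal C$ of its slow clusters and the set $Y$ of its one-site cells.

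For a given pair $(\mathcal C,Y)$, the members of $\mathcal C$, their outer neighbors, and $Y$ form three disjoint sets of sites. The pair can occur only if the sites of the first set are slow and the others are not. We apply Jensen's inequality, subadditivity of $x^s$, and independence to (32) and (41):

$$\mathbb E\tau^s\le\mathbb E(E\tau)^s\le L\sum_{(\mathcal C,Y)}\delta^{|Y|}\prod_{D\in\mathcal C}z(D).\tag{42}$$

The sum is over all pairs that occur for some choice of the slow sites, and

$$z(D)=L^{-s}w(D)^{-s}\big(e^{\varepsilon}m(s)Q^{2d}\big)^{|D|},$$

$$Q=\max\{1,\mathbb E[q(\rho)^{-1};\rho>\bar\rho]\},\qquad\delta=(2L)^{2d}\,\mathbb E[\rho^{-s};\rho>\bar\rho].$$

Bounded convergence gives $Q\to1$ and $\delta\to0$ as $R\to0$.

**Step 5: Summation**

Call the members of $\mathcal C$ and the points of $Y$ *polymers*, treating them as two different types, and give the latter the weight $z=\delta$. Two polymers are *linked* if their distance is at most $3$. The union of the cells of a tree is connected, and each of its sites is within distance $1$ of a polymer. Each family in (42) is therefore connected by links and has a member within distance $1$ of $0$.

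By (8) and (10), $W_k(s)\le2(2^{\alpha-s}\kappa)^k$. By (22) and the choice of $\varepsilon$, we have $s\ge\alpha/2$ and $2^{\alpha-s}\kappa e^{2\varepsilon}m(s)Q^{2d}\le e^{-\varepsilon}$ for small $R$. Hence (40) gives

$$\sum_{\text{polymers }B\ni0}z(B)e^{\varepsilon|B|}\le2L^{-\alpha/2}\sum_{k\ge1}ke^{-\varepsilon k}+\delta e^\varepsilon\le7^{-d}\varepsilon.\tag{43}$$

Let $Z_n(B)$ be the total weight of the connected families that contain $B$ and have all members within $n$ links of $B$ in the family, with the factor $z(B)$ omitted. Then $Z_0=1$. Decomposing a breadth-first spanning tree at its root gives

$$Z_{n+1}(B)\le\prod_{B'\text{ linked to }B}\big(1+z(B')Z_n(B')\big).$$

At most $7^d|B|$ sites lie within distance $3$ of $B$. Induction and (43) thus show that $Z_n(B)\le e^{\varepsilon|B|}$ for all $n$. A further use of (43), for the polymer near $0$, shows that (42) is finite. This proves (39).

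Reversing time and the arrows gives $X_t=\mathbb P(\tau>t)$, with $\tau$ in the original time units. Markov's inequality with $K'\in(K,K_+)$ proves the upper bound in (11). □

***Proof of Proposition 2***

**Step 1: A criterion for divergence**

Use the parameters of (37). Suppose that $0<s\le1-\beta$, $h(\omega)<\infty$, and $A(s,\omega)>1$. For all large $n$, we have $N2^{-N}h(\omega)\le1/2$. Since $\gamma\le1$, (26) gives $\mathcal V(S)\ge C^{-1}\gamma^{-s}$, where $C$ depends only on $R$ and $\Delta$.

Sum over the concatenations of $n$ pieces in **Lemma 1** and use $N-J\ge(1-\varepsilon)N-1$. We obtain

$$V\ge C^{-1}\omega^sA(s,\omega)^n.\tag{44}$$

Letting $n\to\infty$ gives $V=\infty$.

**Step 2: The case $\phi_*=0$**

Take $k=1$, $\varepsilon=1/2$, and $\bar\rho$ with $\bar p<1$. If $\beta<1$, put $s=1-\beta$. Since $m(s)>0$, we have $A(s,\omega)>1$ for all small $\omega$. Some such $\omega$ has $h(\omega)<\infty$, so $V=\infty$. If $\beta>1$, then $V\le\int_0^\infty\Delta_t\mathrm dt<\infty$.

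Now suppose that $h$ is bounded along a sequence $\omega\to0$, and let $\beta\le1$. Fix $N\ge2$ such that $N2^{-N}h(\omega)\le1/2$ along this sequence. For a straight segment $S$ of $N$ slow sites, $\gamma\to0$, so (26) gives $\mathcal V(S)=\infty$. Almost surely, all large $\Lambda_\ell$ contain such a segment, and (24) completes the proof of (a).

**Step 3: The case $\phi_*>0$**

Put $K'=K_-\phi_*^{-\alpha}$. If $\phi_*<1$, choose $\bar\omega\in(\phi_*,1]$ with $K'<K\bar\omega^{-\alpha}$. If $\phi_*=1$, take $\bar\omega=1$. By (38), $A(s,\bar\omega)>1$ for $s=\alpha-K'R^\alpha$ and all small $R$. These choices depend on $h$ only through $\phi_*$.

There is $\omega\le\bar\omega$ with $h(\omega)<\infty$, and $A(s,\omega)\ge A(s,\bar\omega)$. Step 1 proves the first line of (16).

An admissible control satisfies $\phi\ge\phi_*$ at occupied sites for almost every time, almost surely. By predictability, every Poisson point with $z\le\phi_*$ at an occupied site then acts as a mark. The controlled population is therefore contained in the benchmark population on $\mathbb Z^d$ with rates $\phi_*r_x$.

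These rates satisfy (1) with $a\phi_*^{-\alpha}$ in place of $a$. By (39), their extinction time $\tau$ from $\{0\}$ has a finite moment of order $s=\alpha-K_+(R/\phi_*)^\alpha$ for small $R$. For $\beta\ge1-s$, dropping the penalty gives

$$V\le\int_0^\infty\Delta_t\,\mathbb P(\tau>t)\,\mathrm dt\le C\,\mathbb E\tau^s<\infty.$$

□

***Proof of Proposition 3***

Suppose that an equilibrium exists. The subsets of $S$ form a closed set of states, so we restrict (18)–(20) to them. Put $N=|S|\ge2$ and assume $\epsilon\le1$. Constants $C$ may depend on $S,R,c,\Delta$, but not on $\epsilon$, the rates, or the equilibrium.

**Step 1: Two properties of $\Psi$**

Since $g^{\hat\phi}\le N$ and $-\Delta'$ is a probability density, we have $\Psi\ge-N$.

The discount is a mixture of exponentials, so its Laplace transform $\hat\Delta$ is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function (Theorem 7.3 in Schilling et al., 2012)[22]. Here $\hat\Delta(0+)=\infty$ and $1/\hat\Delta(z)=z+b\beta+o(1)$ as $z\to\infty$. Hence

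$$\frac1{\hat\Delta(z)}=z+\int_0^\infty(1-e^{-zt})\,\nu(\mathrm dt)$$

for a nonnegative measure $\nu$ of mass $b\beta$. Equivalently, $\Delta'=\nu*\Delta-b\beta\Delta$. Substitution into (18) gives

$$\Psi=\int_0^\infty(P_t\Phi-\Phi)\,\nu(\mathrm dt).\tag{45}$$

**Step 2: Oscillation of $\Phi$**

If $\Phi$ attained its minimum at a nonempty state, (19) and (45) would make the left-hand side of (20) at least $1$ there. Thus $\Phi>\Phi(\emptyset)=0$ on nonempty states. Let $\Phi_-$ and $\Phi_+$ be its minimum and maximum over these states.

Let $\xi$ be nonempty, and let $y\in S\setminus\xi$ be adjacent to $\xi$. Suppose that $\Phi(\xi)\le\Phi_-+B$. All terms in (20) are then bounded below in terms of $B$, so each is also bounded above. In particular, $\Phi(\xi+y)\le\Phi_-+B'$, where $B'$ depends only on $B$ and the fixed data.

Suppose instead that $\Phi(\xi)\ge\Phi_+-B$. Then $\hat\phi(\xi,x)\le e^{2cB}$ by (19), and $\Psi(\xi)\le b\beta B$ by (45). All terms in (20) are now bounded above, and we obtain $\Phi(\xi+y)\ge\Phi_+-B'$ in the same way.

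Start from a minimizer and from a maximizer, and add adjacent sites until $S$ is reached. This takes at most $N$ steps, so

$$\Phi_+-\Phi_-\le C.\tag{46}$$

**Step 3: Contradiction**

Put $v=\Phi(S)>0$. If $|\xi|\ge2$, then (19) and (46) give $\hat\phi=1+O(\epsilon)$, and hence $g^{\hat\phi}(\xi)\ge1$ for small $\epsilon$. On one-site states, $\hat\phi\le\min\{1,Ce^{-c\epsilon v}\}$, and hence $g^{\hat\phi}\ge1-1/c$.

Start from $S$, and let $T_j(t)$ be the expected time in $[0,t]$ with exactly $j$ occupied sites. Jumps from $j$ to $j+1$ never outnumber jumps from $j+1$ to $j$. Thus $RT_j(t)\le C\epsilon T_{j+1}(t)$ for $1\le j<N$, which gives

$$T_1(t)\le C\epsilon^{N-1}E[t\wedge\tau_S],\qquad P(\tau_S\le t)\le C\epsilon^Ne^{-c\epsilon v}\,t.$$

For small $\epsilon$, the undiscounted objective over $[0,t]$ is at least $E[t\wedge\tau_S]-T_1(t)/c\ge E[t\wedge\tau_S]/2$. As in the proof of (26), it follows that $v\ge C^{-1}(\epsilon^{-N}e^{c\epsilon v})^{1-\beta}$. Equivalently,

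$$\epsilon v\,e^{-c(1-\beta)\epsilon v}\ge C^{-1}\epsilon^{\,1-N(1-\beta)}.\tag{47}$$

The left-hand side is at most $1/(c(1-\beta))$, whereas the right-hand side diverges as $\epsilon\to0$. No equilibrium therefore exists for small $\epsilon$.

Finally, (1) gives $q=p([\epsilon,2\epsilon])^N>0$ for a fixed small $\epsilon$. Independence of the rates on different patches proves the last assertion. □
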